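# Concave Duality for Generalized Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fenchel dual that Martínez-Legaz and Sosa attached to an equilibrium problem is in general not concave. We give a concave dual for bifunctions that, near the feasible set, are convex and continuous in the second variable, are upper sign continuous, and satisfy a finite Minty condition weaker than pseudomonotonicity. A non-zero dual solution of value zero yields an equilibrium having a non-negative multiple of it as a multiplier, provided that an inner infimum is attained or a weak well-posedness condition holds. For pseudomonotone hemicontinuous variational inequalities the factor is positive in the attained case. Their multipliers therefore generate a convex cone, with no compactness assumption and even if the operator has zeros.

**Key words:** concave dual, converse duality, equilibrium problems, Fenchel conjugation, pseudomonotonicity

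## 1. Introduction

We study the equilibrium problem

$$\text{(EP): Find } x\in K \text{ such that } f(x,y)\geqslant 0\quad\text{for all } y\in K, \tag{1}$$

under these standing assumptions:

1. $K$ is a non-empty convex set contained in an open convex subset $\Omega$ of a real Hausdorff locally convex space $X$.
2. The function $f:\Omega\times X\to\mathbb R\cup\{+\infty\}$ has four properties.

   P1: $f(x,x)=0$ for all $x\in\Omega$.

   P2: Each $f_x:=f(x,\cdot)$ is convex and lower semicontinuous on $X$, and finite and continuous on $\Omega$.

   P3: For each non-empty finite $F\subset\Omega$ there is $z\in\operatorname{conv}F$ with $f(x,z)\leqslant0$ for all $x\in F$.

   P4: If $y,z\in\Omega$ and $f(z+t(y-z),y)\geqslant0$ for all $t\in(0,1)$, then $f(z,y)\geqslant0$.

P4, called upper sign continuity, holds if $f(\cdot,y)$ is upper semicontinuous on segments. The finite Minty condition P3 holds if $f$ is *pseudomonotone*, that is, if $f(x,y)\geqslant0$ implies $f(y,x)\leqslant0$ for $x,y\in\Omega$. In particular it holds if $f$ is *monotone*, that is, if $f(x,y)+f(y,x)\leqslant0$ on $\Omega\times\Omega$. Such conditions are standard in the existence theory [4, 6, 8, 11].

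Put $i_K(x^*):=\inf_{x\in K}\langle x^*,x\rangle$. Martínez-Legaz and Sosa [14] proposed the dual problem

$$\text{(D): maximize } g(x^*):=i_K(x^*)-\inf_{x\in K}f_x^*(x^*).$$

Their Theorem 3.1 needs only P1 and a weaker form of P2, both for $x\in K$. It says that $z\in K$ solves (EP) exactly when it has a *multiplier*, meaning a functional $x^*$ with $f_z^*(x^*)=i_K(x^*)$. Every multiplier solves (D) with value $0$. Three difficulties remain: $g$ need not be concave, a dual solution of value $0$ need not come from an equilibrium, and finding all equilibria may require all dual solutions.

Other schemes dualize (EP) by a problem of Minty type [12], by a problem tied to the saddle points of a Lagrangian [7], or by another equilibrium problem in the dual space [5]. Fenchel duality is used in Ref. [1] to construct gap functions. To our knowledge, none of these describes the multipliers of a pseudomonotone problem by a concave program.

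We obtain a concave dual by replacing the functions $f_x$ in (D) with their convex combinations. P3 is exactly the condition under which this relaxation satisfies weak duality for all $K\subset\Omega$. Our main result, Theorem 3.1, shows that a convex combination certifies an equilibrium just as a single $f_z$ does, if the functional is non-zero or $f$ is pseudomonotone. It also gives three cases in which no spurious multiplier direction arises. The hardest is that of a pseudomonotone variational inequality whose operator may vanish. Theorem 3.2 is a converse duality theorem, whose hypothesis on the functional is optimal for closed sets in Banach spaces. We assume more about $f$ than Ref. [14] does, and counterexamples show why.

Several ingredients are known. For monotone problems, averaged certificates are classical [16], and case 2 of Theorem 3.1 is included only for completeness. Averages without monotonicity appear as expected variational inequalities in Ref. [18]. Recovery of all solutions from one dual solution is known for paramonotone operators [3]. The gap function behind our dual was studied in Ref. [13], under a strengthened pseudomonotonicity that makes the operator constant on the solution set. The closest antecedent of our convexity statement is the convexity of the set of equilibrium prices under the weak axiom of revealed preference [2]; see also [15, Section 17.F].

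## 2. Preliminaries

We write $h^*(x^*):=\sup_{y\in X}\{\langle x^*,y\rangle-h(y)\}$ and $K^*:=\{x^*\in X^*:i_K(x^*)>-\infty\}$. For $x^*\in K^*$, the affine function

$$\ell_{x^*}(y):=\langle x^*,y\rangle-i_K(x^*)$$

is non-negative on $K$, and

$$h^*(x^*)\leqslant i_K(x^*)+\epsilon\iff h\geqslant\ell_{x^*}-\epsilon\ \text{ on }X. \tag{2}$$

For $z\in K$ one has $f_z^*(x^*)\geqslant\langle x^*,z\rangle\geqslant i_K(x^*)$. Hence $x^*$ is a multiplier at $z$ if and only if $f_z\geqslant\ell_{x^*}$. We denote the solution set of (EP) by $S$ and the set of all multipliers by $\Lambda$, and put $\operatorname{cone}\Lambda:=\{tx^*:t\geqslant0,\ x^*\in\Lambda\}$.

The first lemma collects well-known facts (cf. [4, 6]).

LEMMA 2.1.

1. *P1 and P2 imply P3 if $f$ is pseudomonotone, or if $f(\cdot,y)$ is quasiconcave for every $y\in\Omega$.*
2. *Let $C\subset\Omega$ be convex and $z\in C$. If $f(y,z)\leqslant0$ for all $y\in C$, then $f_z\geqslant0$ on $C$.*
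3. *Each non-empty weakly compact convex set $C\subset\Omega$ contains a point $z$ with $f_z\geqslant0$ on $C$.*

*Proof.* 1. Let $F'\subset F$ and $w\in\operatorname{conv}F'$. We claim that $f(x,w)\leqslant0$ for some $x\in F'$. Under quasiconcavity this follows from P1. Under pseudomonotonicity it follows because P1 and P2 give an $x\in F'$ with $f(w,x)\geqslant0$. Now apply the Knaster–Kuratowski–Mazurkiewicz lemma to the closed sets $\{w\in\operatorname{conv}F:f(x,w)\leqslant0\}$, $x\in F$.

2. For $y\in C$ and $y_t=z+t(y-z)$, $0<t<1$, we have

$$0\leqslant(1-t)f(y_t,z)+tf(y_t,y). \tag{3}$$

Thus $f(y_t,y)\geqslant0$, and P4 applies.

3. The sets $\{z\in C:f(y,z)\leqslant0\}$, $y\in C$, are weakly compact and have the finite intersection property by P3. Apply statement 2 to a common point. □

LEMMA 2.2. *Let $\ell$ be a non-constant continuous affine function, and let $z\in\Omega$ satisfy $\ell(z)=0$. If $f(y,z)\leqslant0$ for all $y\in\Omega$ with $\ell(y)>0$, then $f_z\geqslant\mu\ell$ on $X$ for some $\mu\geqslant0$.*

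*Proof.* Lemma 2.1 gives $f_z\geqslant0$ on the convex set $\{z\}\cup(\Omega\cap\{\ell>0\})$, and by continuity on $\Omega\cap\{\ell\geqslant0\}$. So $z$ is a local, hence global, minimizer of $f_z$ on the half-space $\{\ell\geqslant0\}$. A convex function that is continuous at a constrained minimizer has a subgradient there whose negative is normal to the constraint set [17, Theorem 2.9.1]. Here such a subgradient is a non-negative multiple of the linear part of $\ell$. □

The next lemma adapts the coercivity arguments of Refs. [6, 8].

LEMMA 2.3. *Let $x_1,\dots,x_m\in\Omega$, $\lambda_1,\dots,\lambda_m>0$ and $P=\operatorname{conv}\{x_1,\dots,x_m\}$. Let $\ell$ be a continuous affine function with $\ell\geqslant0$ on $P$ and $\sum_i\lambda_if_{x_i}\geqslant\ell$ on $\Omega$. Assume that $\ell$ is non-constant or that $f$ is pseudomonotone. Then there are $z\in P$ and $\mu\geqslant0$ with $\ell(z)=0$ and $f_z\geqslant\mu\ell$ on $X$.*

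*Proof.* Suppose first that $\ell$ is non-constant, and let $Y\subset\Omega\cap\{\ell>0\}$ be finite. Apply P3 to $\{x_1,\dots,x_m\}\cup Y$. The resulting point $w$ satisfies $\ell(w)\leqslant\sum_i\lambda_if(x_i,w)\leqslant0$. Since $\ell\geqslant0$ on $P$ and $\ell>0$ on $Y$, it lies in the compact set $P\cap\{\ell=0\}$. As $Y$ is arbitrary, some $z$ in this set satisfies the hypothesis of Lemma 2.2.

Suppose now that $\ell$ is constant and $f$ is pseudomonotone. Then $\ell=0$, by P3 applied to the $x_i$. Let $Y\subset\Omega$ be finite, and put $Q_t=(1-t)P+t\operatorname{conv}(P\cup Y)$ for $0<t<1$. By Lemma 2.1 there is $z_t\in Q_t$ with $f_{z_t}\geqslant0$ on $Q_t$. Some index $i$ has $f(x_i,z_t)\geqslant0$, and hence $f(z_t,x_i)\leqslant0$. For $y\in Y$,

$$0\leqslant f(z_t,(1-t)x_i+ty)\leqslant tf(z_t,y),$$

so $f(y,z_t)\leqslant0$. These inequalities pass to a cluster point of $z_t$ as $t\to0$, which belongs to $P$. By compactness, some $z\in P$ has $f(y,z)\leqslant0$ for every $y\in\Omega$. Then $f_z\geqslant0$ on $\Omega$ by Lemma 2.1, and on $X$ by convexity. □

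We say that (EP) is a *variational inequality* if $f(x,y)=\langle Ax,y-x\rangle$, where $A:\Omega\to X^*$ is hemicontinuous, that is, weak\* continuous on segments. P1, P2 and P4 are then automatic, and $\Lambda=A(S)$.

LEMMA 2.4. *In a pseudomonotone variational inequality, let $x_1,\dots,x_m\in\Omega$, and let $d\in\operatorname{conv}\{x_1,\dots,x_m\}$ satisfy $f(x_i,d)=0$ for all $i$. Then $f_d=\sum_i\kappa_if_{x_i}$ with all $\kappa_i\geqslant0$.*

*Proof.* Suppose $\langle Ax_i,v\rangle\geqslant0$ for all $i$, and let $y=d+\epsilon v$ with $\epsilon>0$ small. Then $f(x_i,y)\geqslant0$, so $f(y,x_i)\leqslant0$ for all $i$. Therefore $f(y,d)\leqslant0$, which means $\langle Ay,v\rangle\geqslant0$. In the limit, $\langle Ad,v\rangle\geqslant0$. The Farkas lemma gives $Ad=\sum_i\kappa_iAx_i$ with $\kappa_i\geqslant0$. This suffices, since the affine functions concerned all vanish at $d$. □

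## 3. The Concave Dual Problem

Let $\mathcal F$ be the set of finite convex combinations $\varphi=\sum_i\lambda_if_{x_i}$ with $x_i\in K$ and $\lambda_i>0$. Define

$$\psi(x^*):=\inf_{\varphi\in\mathcal F}\varphi^*(x^*)\quad(x^*\in X^*),\qquad \hat g(x^*):=i_K(x^*)-\psi(x^*)\quad(x^*\in K^*).$$

LEMMA 3.1. *The function $\hat g$ is concave, and $g\leqslant\hat g\leqslant0$. If instead $f$ satisfies P1 and P2 but not P3, then $\hat g$ takes a positive value for some polytope $K\subset\Omega$.*

*Proof.* Clearly $g\leqslant\hat g$. For $\varphi\in\mathcal F$, P3 gives $z\in K$ with $\varphi(z)\leqslant0$, so $\varphi^*(x^*)\geqslant\langle x^*,z\rangle\geqslant i_K(x^*)$. Concavity follows from that of $i_K$ and from the inequality

$$(t\varphi_1+(1-t)\varphi_2)^*(tx_1^*+(1-t)x_2^*)\leqslant t\varphi_1^*(x_1^*)+(1-t)\varphi_2^*(x_2^*),\qquad 0<t<1.$$

If P3 fails for $F$, take $K=\operatorname{conv}F$. Then $\min_K\max_{x\in F}f_x>0$, and the minimax theorem gives $\varphi\in\mathcal F$ with $\min_K\varphi>0$. Since $\varphi$ is continuous on $\Omega$, Fenchel's theorem gives $x^*$ with $i_K(x^*)-\varphi^*(x^*)=\min_K\varphi$. □

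Our dual problem is

$$\text{(CD): maximize }\hat g(x^*). \tag{4}$$

By Lemma 3.1, every multiplier solves (CD) with value $0$. The main theorem goes in the opposite direction. For $m=1$ it corresponds to the sufficiency part of Theorem 3.1 in Ref. [14].

THEOREM 3.1. *Let $x^*\in K^*$ and $\varphi=\sum_{i=1}^m\lambda_if_{x_i}\in\mathcal F$ satisfy $\varphi^*(x^*)=i_K(x^*)$. Assume that $x^*\neq0$ or that $f$ is pseudomonotone. Then there are a solution $z\in\operatorname{conv}\{x_1,\dots,x_m\}$ of (EP) and a number $\mu\geqslant0$ such that*

$$f_z^*(\mu x^*)=i_K(\mu x^*).$$

*One can take $\mu>0$ in each of the following cases:*

1. *$0\notin\Lambda$.*
2. *$f$ is monotone, and $f(\cdot,y)$ is upper semicontinuous on segments for all $y\in\Omega$. Here one can take $\mu=1$.*
3. *(EP) is a pseudomonotone variational inequality.*

*In all three cases, $\operatorname{cone}\Lambda$ is convex.*

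*Proof.* By (2), $\varphi\geqslant\ell:=\ell_{x^*}$. Lemma 2.3 gives $f_z\geqslant\mu\ell=\ell_{\mu x^*}$. This proves the first assertion and case 1.

In case 2, take $z=\sum_i\lambda_ix_i$. For $y\in\Omega$,

$$f(y,z)\leqslant\sum_i\lambda_if(y,x_i)\leqslant-\varphi(y)\leqslant-\ell(y).$$

The choice $y=z$ shows that $\ell(z)=0$. Inequality (3) then gives $f(y_t,y)\geqslant(1-t)\ell(y)$. Letting $t\to0$, we get $f_z\geqslant\ell$ on $\Omega$, and hence on $X$.

In case 3, $\varphi$ is affine, so $\varphi=\ell$. It is enough to prove the following claim.

*Claim. Let $x_1,\dots,x_m\in\Omega$ and $\lambda_1,\dots,\lambda_m>0$. If $\ell=\sum_i\lambda_if_{x_i}$ is non-negative on $P=\operatorname{conv}\{x_1,\dots,x_m\}$, then $\ell$ is a positive multiple of $f_z$ for some $z\in P$.*

This is trivial for $m=1$. Take a counterexample with $m\geqslant2$ minimal, and write $a_i=Ax_i$ and $\ell_i=f_{x_i}$. By minimality, $\ell$ is not a positive combination of fewer than $m$ functions $f_x$ with $x\in P$. We shall use the following consequence of pseudomonotonicity:

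$$Ad=0\ \Longrightarrow\ f(y,d)\leqslant0\quad\text{for all }y\in\Omega. \tag{5}$$

*Step 1: reductions.* Lemma 2.3 gives $z\in P$ and $\mu\geqslant0$ with $\ell(z)=0$ and $f_z\geqslant\mu\ell$. These two affine functions agree at $z$, so $f_z=\mu\ell$. As the claim fails, $\mu=0$ and $\ell\neq0$. Thus $Az=0$. By (5) and $\ell(z)=0$, the point $z$ lies in the polytope

$$M:=\{d\in P:\ell_i(d)=0\ \text{for all } i\}.$$

The $\ell_i$ are linearly independent. Otherwise, subtracting a suitable multiple of a linear relation would remove a term from $\sum_i\lambda_i\ell_i$ and keep the coefficients non-negative. Since the $\ell_i$ all vanish at $z$, the $a_i$ are linearly independent too.

*Step 2: if $m\geqslant3$, then $A$ vanishes on $M$.* Suppose that $d\in M$ and $Ad\ne0$. By hemicontinuity we may move $d$ slightly towards $z$ and assume that it is none of the $x_i$. Then $d=\sum_{j\in J}w_jx_j$ is a convex combination with $w_j>0$ and $|J|\geqslant2$.

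From $\ell_j(d)=0$ we get $f_d(x_j)\leqslant0$. Also $\sum_{j\in J}w_jf_d(x_j)=0$, so $f_d(x_j)=0$ for all $j\in J$.

By Lemma 2.4, $f_d=\sum_{j\in J}\kappa_j\ell_j$ with $\kappa_j\geqslant0$, not all zero. Let $\tau=\min\{\lambda_j/\kappa_j:\kappa_j>0\}$, attained at $k\in J$. Then

$$\ell=\tau f_d+\sum_{i\ne k}\lambda_i'\ell_i,\qquad\lambda_i'\geqslant0.$$

Choose $j\in J\setminus\{k\}$. The function $\tau f_d+\lambda_j'\ell_j$ vanishes on the segment $[d,x_j]$. The claim holds for one or two terms, so this function is a positive multiple of $f_e$ for some $e\in[d,x_j]$. Then $\ell$ is a positive combination of at most $m-1$ functions $f_x$ with $x\in P$, a contradiction.

When $m\geqslant3$, we may therefore take the zero $z$ in the relative interior of $M$, and we do so.

*Step 3: a perturbation.* By hemicontinuity there is $t\in(0,1)$ such that $A\tilde x_i\neq0$ for all $i$, where $\tilde x_i=(1-t)z+tx_i$. Lemma 2.4, applied to the pair $z,x_i$, gives $f_{\tilde x_i}=\rho_i\ell_i$ with $\rho_i>0$.

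The linear part $a=\sum_j\lambda_ja_j$ of $\ell$ is linearly independent of each $a_i$. So we can choose $v_i\in X$ with

$$\langle a_i,v_i\rangle=0,\qquad\langle a,v_i\rangle=1.$$

For small $\epsilon>0$, put $y_i=\tilde x_i+\epsilon v_i\in\Omega$ and $h_i=f_{y_i}$. We show that, as $\epsilon\to0$,

$$\sup_{d\in M}|h_i(d)|=o(\epsilon). \tag{6}$$

Since $\ell_i(y_i)=0$, pseudomonotonicity gives $h_i(x_i)\leqslant0$. By (5), $h_i(z)\leqslant0$. On the other hand, hemicontinuity gives

$$(1-t)h_i(z)+th_i(x_i)=h_i(\tilde x_i)=-\epsilon\langle Ay_i,v_i\rangle=o(\epsilon).$$

Hence both $h_i(z)$ and $h_i(x_i)$ are $o(\epsilon)$.

If $m=2$, then $M$ is a bounded subset of the line through the distinct points $z$ and $x_i$, and (6) follows. If $m\geqslant3$, then $h_i\leqslant0$ on $M$ by Step 2 and (5). There is $\sigma>0$ with $z-\sigma(d-z)\in M$ for all $d\in M$. Therefore $(1+1/\sigma)h_i(z)\leqslant h_i(d)\leqslant0$ on $M$, and (6) follows again.

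*Step 4: the contradiction.* Fix a norm on the finite-dimensional space $E$ spanned by the $x_i$ and the $v_i$. The linear part of $h_i-\rho_i\ell_i$ tends to $0$ on $E$. Together with (6), this gives, uniformly in $w\in E$,

$$|h_i(w)-\rho_i\ell_i(w)|\leqslant o(1)\,\bigl(\epsilon+\operatorname{dist}(w,M)\bigr). \tag{7}$$

By P3 there is a convex combination $w=\sum_i\theta_iy_i$ with $h_i(w)\leqslant0$ for all $i$. Put $u=\sum_i\theta_i\tilde x_i\in P$ and $r=\max_i|\ell_i(w)|$. Then $\|w-u\|=O(\epsilon)$ and

$$\sum_i\lambda_i\ell_i(w)=\ell(u)+\epsilon\geqslant\epsilon. \tag{8}$$

In particular, $r>0$ and $\epsilon=O(r)$.

Hoffman's theorem [10] bounds the distance to a non-empty polyhedron by a constant times the largest violation of its defining linear constraints. Since $u\in P$, it gives $\operatorname{dist}(u,M)=O(\max_i|\ell_i(u)|)$. Hence $\operatorname{dist}(w,M)=O(r)$.

Now (7) and $h_i(w)\leqslant0$ yield $\ell_i(w)\leqslant o(1)\,r$ for every $i$. Inserting these bounds in (8) yields $\ell_i(w)\geqslant-o(1)\,r$ for every $i$. Thus $r\leqslant o(1)\,r$, which is impossible for small $\epsilon$. The claim is proved.

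Finally, let $x_1^*,x_2^*$ be multipliers at $z_1,z_2$, and let $0<t<1$. Put $x^*=tx_1^*+(1-t)x_2^*$ and $\varphi=tf_{z_1}+(1-t)f_{z_2}$. Then

$$\varphi^*(x^*)\leqslant t\,i_K(x_1^*)+(1-t)\,i_K(x_2^*)\leqslant i_K(x^*),$$

and equality holds by Lemma 3.1. In each of the three cases, either $x^*=0$ or a positive multiple of $x^*$ lies in $\Lambda$. So $\operatorname{cone}\Lambda$ is convex. □

Theorem 3.1 concerns the zeros of $\hat g$ at which the infimum defining $\psi$ is attained. To treat the others, call $x^*\in K^*$ *weakly well posed on $K$* if every net $(x_\alpha)$ in $K$ with $\ell_{x^*}(x_\alpha)\to0$ has a weak cluster point in $K$. This holds, for instance, if some slice $K\cap\{\ell_{x^*}\leqslant\epsilon\}$ with $\epsilon>0$ is weakly compact.

THEOREM 3.2. *Let $x^*\in K^*$.*

1. *If $x^*$ is weakly well posed on $K$ and $\hat g(x^*)=0$, then (EP) has a solution. If in addition $x^*\ne0$, then $\mu x^*\in\Lambda$ for some $\mu\geqslant0$.*
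2. *If $X$ is a Banach space, $K$ is closed and $x^*$ is not weakly well posed on $K$, then there is a continuous convex $h:X\to\mathbb R$ such that, for $f(x,y)=h(y)-h(x)$, one has $g(x^*)=\hat g(x^*)=0$ and $S=\emptyset$.*

*Proof.* Write $\ell=\ell_{x^*}$ and $K_0=K\cap\{\ell=0\}$.

1. The set $K_0$ is non-empty and weakly compact. If $x^*=0$, then $K_0=K$ and Lemma 2.1 applies.

Let $x^*\neq0$. Fix a non-empty finite set $Y\subset\Omega\cap\{\ell>0\}$, and put $c=\min_Y\ell$. For $0<\epsilon<c$, use (2) to choose $\sum_i\lambda_if_{x_i}\geqslant\ell-\epsilon$ in $\mathcal F$. Applying P3 to the $x_i$ together with $Y$, we obtain a point

$$w_\epsilon=(1-s_\epsilon)z_\epsilon+s_\epsilon y_\epsilon,\qquad z_\epsilon\in K,\quad y_\epsilon\in\operatorname{conv}Y,\quad s_\epsilon\in[0,1],$$

with $\ell(w_\epsilon)\leqslant\epsilon$ and $f(y,w_\epsilon)\leqslant0$ for $y\in Y$. Hence $s_\epsilon\leqslant\epsilon/c$ and $\ell(z_\epsilon)\to0$.

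Along a subnet, $z_\epsilon$ converges weakly to some $z\in K_0$, and so does $w_\epsilon$. By weak lower semicontinuity, $f(y,z)\leqslant0$ for $y\in Y$. Since $K_0$ is weakly compact, a single $z\in K_0$ serves for all $Y$. Lemma 2.2 completes the proof.

2. We first show that some sequence $(x_n)$ in $K$ with $\ell(x_n)\to0$ has no weak cluster point. Otherwise $K_0$ would be weakly compact, by the Eberlein–Šmulian theorem. A minimizing net without cluster points would then eventually avoid a weakly open set $U\supset K_0$. A minimizing sequence chosen outside $U$ could have no cluster point, a contradiction.

Next we construct a continuous convex function $\theta>0$ on $X$ with $\liminf\theta(x_n)=0$. If $(x_n)$ is unbounded, take $\theta=\exp(-u^*)$, where $u^*\in X^*$ is unbounded above on the sequence.

If $(x_n)$ is bounded, let $Z$ be its closed linear span, and let $x^{**}\in Z^{**}\setminus Z$ be a weak\* cluster point. Each point of $Z$ lies in an open half-space $\{u^*<c\}$ with $u^*\in Z^*$ and $c<\langle x^{**},u^*\rangle$. By separability, countably many of them, say $\{u_j^*<c_j\}$, cover $Z$. The closed convex sets

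$$C_k=\{y\in Z:\langle u_j^*,y\rangle\geqslant c_j\ \text{ for } j\leqslant k\}$$

decrease and have empty intersection, and each contains $x_n$ for infinitely many $n$. So $\theta=\sum_k2^{-k}\operatorname{dist}(\cdot,C_k)$ has the required properties.

Put $h=x^*+\theta$. Then $h^*(x^*)=0$, and $\inf_Kh=i_K(x^*)$ is not attained. Thus $S=\emptyset$, while $g(x^*)=i_K(x^*)-h^*(x^*)-\inf_Kh=0$. □

Since $g\leqslant\hat g\leqslant0$, statement 1 also provides a converse for the original dual (D).

The optimal solutions of (CD) generate exactly $\operatorname{cone}\Lambda$ in the following two situations. In the first, $K$ is weakly compact and $0\notin\Lambda$, and Theorem 3.2 applies. In the second, $K\subset\mathbb R^n$ is compact and $A:\Omega\to\mathbb R^n$ is continuous and pseudomonotone. The convex hull of $\{(Ax,\langle Ax,x\rangle):x\in K\}$ is then compact, so the infimum defining $\psi$ is attained and Theorem 3.1 applies.

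For pseudomonotone problems, one dual solution determines every equilibrium. Below, $\partial\psi(x^*)$ is the subdifferential taken in $X$.

PROPOSITION 3.1. *If $\hat g(x^*)=0$, then*

$$\partial\psi(x^*)\cap\{z\in K:\langle x^*,z\rangle=i_K(x^*)\}\subset S,$$

*with equality if $f$ is pseudomonotone.*

*Proof.* For $z\in K$, the biconjugate theorem gives $\psi^*(z)=\sup_{x\in K}f(x,z)$, which is the Minty gap function. Moreover,

$$\psi^*(z)\geqslant\langle x^*,z\rangle-\psi(x^*)=\ell_{x^*}(z)\geqslant0.$$

The point $z$ belongs to the left-hand set exactly when both inequalities are equalities, that is, when $f(x,z)\leqslant0$ for all $x\in K$. Such points lie in $S$ by Lemma 2.1. Pseudomonotonicity gives the reverse inclusion. □

Nearly optimal dual points satisfy an estimate of Brøndsted–Rockafellar type [9].

PROPOSITION 3.2. *Let $\Omega=X$ be a reflexive Banach space, let $\hat g(x^*)>-\epsilon$, and let $0<\delta<\|x^*\|$. Then there are $z\in X$, $y^*\in X^*$ and $\mu\geqslant0$ with*

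$$\operatorname{dist}(z,K)\leqslant\epsilon/\delta,\qquad0\leqslant\ell_{x^*}(z)\leqslant\epsilon,\qquad\|y^*-x^*\|\leqslant\delta,\qquad\mu y^*\in\partial f_z(z).$$

*Proof.* Choose $\sum_i\lambda_if_{x_i}\geqslant\ell_{x^*}-\epsilon$ in $\mathcal F$, and let $P$ be the convex hull of the $x_i$. Put $q=\delta\operatorname{dist}(\cdot,P)-\ell_{x^*}$ and $C=\{q\leqslant0\}\supset P$.

The closed convex sets $\{z\in C:f(y,z)\leqslant0\}$, $y\in C$, have the finite intersection property. On the intersection of those indexed by the $x_i$ we have $\delta\operatorname{dist}(z,P)\leqslant\ell_{x^*}(z)\leqslant\epsilon$, so that intersection is weakly compact. Hence all the sets have a common point $z$. By Lemma 2.1, $z$ minimizes $f_z$ on $C$.

Since $\delta<\|x^*\|$, the function $q$ takes a negative value. The Kuhn–Tucker theorem gives $0\in\partial f_z(z)+\mu\,\partial q(z)$ for some $\mu\geqslant0$. Every element of $-\partial q(z)$ is within $\delta$ of $x^*$. □

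Theorem 3.2 of Ref. [14] says that (D) has value $0$ exactly when, for every $\epsilon>0$, some $x\in K$ satisfies $f_x\geqslant-\epsilon$ on $K$. This does not carry over to (CD). Take $K=\mathbb R^2$, $h(u,v)=\max\{|u|,e^v\}$, and the monotone bifunction $f(x,y)=h'(x;y-x)$. Every $f_x$ is unbounded below, because $h$ has no minimizer. Yet the average of $f_x$ over the two points $(\pm\epsilon,v)$, where $e^v<\epsilon$, is the constant $-\epsilon$, so $\hat g(0)=0$. One can keep that theorem by using the least concave majorant of $g$ instead. It has the same supremum as $g$, and its zeros are zeros of $\hat g$, so our Theorem 3.2 and Proposition 3.1 apply to them.

For operators without zeros, pseudomonotonicity is necessary if a concave dual of any kind is to describe the multiplier directions for every $K$. This parallels the necessity of the weak axiom discussed in [15, Section 17.F]. In the next statement P3 is not assumed.

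PROPOSITION 3.3. *A hemicontinuous operator $A:\Omega\to X^*\setminus\{0\}$ is pseudomonotone if and only if $\operatorname{cone}\Lambda$ is convex for every non-empty convex $K\subset\Omega$.*

*Proof.* Theorem 3.1 gives one implication. Suppose that $\langle Ax,y-x\rangle\geqslant0$ and $\langle Ay,x-y\rangle>0$. Since $Ax\neq0$, a small displacement of $y$ makes both inequalities strict.

Let $K=[x,y]$ and $e=y-x$. By hemicontinuity, $\langle Au,e\rangle=0$ for some $u\in K$. Both $Ax$ and $Au$ are multipliers, and $Ax$ is the only multiplier that is positive at $e$. If $Ax+Au\in\operatorname{cone}\Lambda$, then $Au$ is a multiple of $Ax$ that vanishes at $e$. This forces $Au=0$, a contradiction. □

We turn to two particular classes. For convex minimization, $f(x,y)=h(y)-h(x)$, we have $\psi=h^*+\inf_Kh$ and $\hat g=g$. Thus (CD) is the Fenchel dual up to an additive constant, and Proposition 3.1 is the usual description of the minimizers.

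Quasiconvex problems are covered as follows. Let $f$ satisfy P1, P3 and P4, and suppose that each $U_x=\{f_x<0\}$ is non-empty, open and convex, with closure $\{f_x\leqslant0\}$. Choose $w_x\in U_x$, let $p_x$ be the gauge of $U_x-w_x$, and put $\tilde f(x,y)=p_x(y-w_x)-1$. Then $\tilde f$ has the same sign as $f$ everywhere. Hence it satisfies P1–P4, has the same equilibria, and falls under case 1 of Theorem 3.1.

We finish with three examples. In the first two, $\Omega=X=\mathbb R^3$ with the Euclidean norm, $e_1,e_2,e_3$ is the standard basis, and $K=[0,e_1]$.

*The factor $\mu$ is needed.* Let $B(s,u,v)=(u-v,\,1-s,\,s)$. This operator is monotone and has no zero, so $A=B/\|B\|$ is pseudomonotone. Here $S=K$, and $\Lambda$ is the quarter circle from $e_2$ to $e_3$. The function $g$ equals $0$ on $\Lambda$ and $-\infty$ elsewhere, and each multiplier belongs to just one equilibrium. The function $\hat g$ equals $0$ on $\operatorname{conv}\Lambda$, and any point of that set returns all of $S$ through Proposition 3.1. Multiplying $A$ by $|s-\frac12|$ preserves P1–P4 but removes the direction $e_2+e_3$ from $\operatorname{cone}\Lambda$. So P3 cannot replace pseudomonotonicity in case 3.

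*Case 3 does not extend to all pseudomonotone bifunctions.* Let $d=\operatorname{dist}(\cdot,K)$ and

$$f(x,y)=d(y)^2-d(x)^2+(y_2-\|x\|)^++(y_3-\|x-e_1\|)^+.$$

The last two terms vanish unless $d(y)>d(x)$. So $f(x,y)$ has the sign of $d(y)-d(x)$, and $f$ is pseudomonotone and satisfies P1–P4. Computing $\partial f_x(x)$ for $x\in K$ gives $\Lambda=[0,e_2]\cup[0,e_3]$. The functional $x^*=(e_2+e_3)/2$ satisfies the hypothesis of Theorem 3.1 with $\varphi=(f_0+f_{e_1})/2$, and only $\mu=0$ is possible.

*Assumptions on $K$ alone do not suffice.* On $K=[-1,1]\times\mathbb R^3_+$, consider the saddle point problem for the convex-concave function

$$L(s,u)=-u_1+(s-2)u_2+(s^2-2)u_3.$$

Its operator $A(s,u)=(u_2+2su_3,\,1,\,2-s,\,2-s^2)$ is monotone on $K$ and has no zero. The solutions are the points with $u=0$. Hence $\Lambda=\{(0,1,2-s,2-s^2):|s|\leqslant1\}$, which generates a non-convex cone.

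## References

1. Altangerel, L., Boţ, R.I. and Wanka, G. (2006), On gap functions for equilibrium problems via Fenchel duality, *Pac. J. Optim.* 2, 667–678.
2. Arrow, K.J. and Hurwicz, L. (1960), Some remarks on the equilibria of economic systems, *Econometrica* 28, 640–646.
3. Bauschke, H.H., Boţ, R.I., Hare, W.L. and Moursi, W.M. (2012), Attouch–Théra duality revisited: paramonotonicity and operator splitting, *J. Approx. Theory* 164, 1065–1084.
4. Bianchi, M. and Pini, R. (2001), A note on equilibrium problems with properly quasimonotone bifunctions, *J. Global Optim.* 20, 67–76.
5. Bianchi, M. and Pini, R. (2023), A note on Fenchel duality for equilibrium problems, *Minimax Theory Appl.* 8, 409–422.
6. Bianchi, M. and Schaible, S. (1996), Generalized monotone bifunctions and equilibrium problems, *J. Optim. Theory Appl.* 90, 31–43.
7. Bigi, G., Castellani, M. and Kassay, G. (2008), A dual view of equilibrium problems, *J. Math. Anal. Appl.* 342, 17–26.
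8. Blum, E. and Oettli, W. (1994), From optimization and variational inequalities to equilibrium problems, *Math. Student* 63, 123–145.
9. Brøndsted, A. and Rockafellar, R.T. (1965), On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16, 605–611.
10. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49, 263–265.
11. John, R. (2001), A note on Minty variational inequalities and generalized monotonicity, in *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Econom. and Math. Systems 502, Springer, Berlin, 240–246.
12. Konnov, I.V. and Schaible, S. (2000), Duality for equilibrium problems under generalized monotonicity, *J. Optim. Theory Appl.* 104, 395–408.
13. Marcotte, P. and Zhu, D. (1998), Weak sharp solutions of variational inequalities, *SIAM J. Optim.* 9, 179–189.
14. Martínez-Legaz, J.E. and Sosa, W. (2006), Duality for equilibrium problems, *J. Global Optim.* 35, 311–319.
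15. Mas-Colell, A., Whinston, M.D. and Green, J.R. (1995), *Microeconomic Theory*, Oxford University Press, New York.
16. Nemirovski, A., Onn, S. and Rothblum, U.G. (2010), Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* 35, 52–78.
17. Zălinescu, C. (2002), *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ.
18. Zhang, B.H., Anagnostides, I., Tewolde, E., Berker, R.E., Farina, G., Conitzer, V. and Sandholm, T. (2025), Expected variational inequalities, in *Proceedings of the 42nd International Conference on Machine Learning*.
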